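# A Short Proof That Dependent Aggregators in Markov Logic Networks Are Saturated

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adding a binary variable to a Markov logic network (MLN) over one unary predicate, in such a way that the old variables keep their distribution at every population size. Buchman and Poole (2015) proved that the new variable must then be a *saturated* aggregator, and that without quantifiers it must ignore the values of its parents altogether. Their proof passes through an auxiliary modeling language, a parametric representation and two asymptotic lemmas. We give a short, self-contained proof of both statements at once, allowing equality, nested quantifiers and hard constraints. It rests on two facts: the likelier value of a binary variable has probability between 1/2 and 1, and a bounded polynomial is constant.

## 1 Introduction

A relational probabilistic model describes, with finitely many parameters, a distribution for every population size. One often wants to extend such a model by a variable that summarizes the population, for instance by recording whether most individuals have some property. As long as the summary is unobserved, it should have no influence on the individuals.

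In a directed model this is automatic. In an undirected model such as an MLN (Richardson and Domingos 2006), summing out the new variable leaves a factor behind, and that factor has to be constant. Buchman and Poole (2015) showed how restrictive this requirement is. Their main result, Theorem 4, says that once enough parents are true and enough are false, the new variable can depend only on the population size. Their Theorem 2 says that, without quantifiers, "enough" means zero.

Here we give a simpler proof of these results. Hard constraints aside, the log-weight of a world with enough true and false parents is a polynomial in the population size $n$ and the number $k$ of true parents. We follow only the likelier value of the new variable. Its conditional probability lies in $[1/2,1]$, so changing $k$ changes its log-weight by at most $\log 2$ as long as it remains the likelier value. This bounds a polynomial, which forces the change to be zero.

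## 2 Background

### 2.1 Markov Logic Networks

We work in the setting of Buchman and Poole (2015). The **population** is $\{1,\dots,n\}$. A binary **parametrized random variable (PRV)** $A(x)$ has ground instances $A_1,\dots,A_n$, written $A_{1..n}$, and $B$ is a single binary variable. A **world** $(a,b)$ gives values to $A_{1..n}$ and $B$. Its **counts** $n_0$ and $n_1$ are the numbers of 0s and 1s in $a$.

Formulae are built from the atoms $A(x)$, $B$, $x=y$, *true* and *false*, using Boolean connectives and the quantifiers $\exists$ and $\forall$. Individuals are exchangeable, so formulae do not name them. We write $N_\varphi(a,b)$ for the number of assignments of individuals to the free variables of $\varphi$ that make $\varphi$ true in $(a,b)$. For a closed formula this is 0 or 1.

An **MLN** is a finite set $\mathbb F$ of weighted formulae $\langle w,\varphi\rangle$, where $w\in\mathbb R\cup\{-\infty\}$ does not depend on $n$. It gives a world the **weight**

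$$W_{\mathbb F}(a,b)=\prod_{\langle w,\varphi\rangle\in\mathbb F}(e^{w})^{N_\varphi(a,b)},$$

with $e^{-\infty}=0$ and $0^0=1$. Formulae of weight $-\infty$ are **hard constraints**, and $\langle\infty,\varphi\rangle$ abbreviates $\langle-\infty,\neg\varphi\rangle$. Probabilities are weights divided by the **partition function**, the total weight at population size $n$, which must be nonzero. An MLN is **positive** if every world has positive probability.

### 2.2 Dependent Variables

Let $\mathbb M$ be an MLN over $A(x)$ alone, with distribution $\mathrm P_{\mathbb M}(a)$. Adding $B$ together with weighted formulae $\mathbb F$ produces a distribution

$$\mathrm P(a,b)\propto \mathrm P_{\mathbb M}(a)\,W_{\mathbb F}(a,b).$$

The formulae of $\mathbb F$ need not all mention $B$. We say that $\mathbb F$ **adds $B$ as a dependent PRV** if $\mathrm P(a,0)+\mathrm P(a,1)=\mathrm P_{\mathbb M}(a)$ for every $n$ and every $a\in\{0,1\}^n$.

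### 2.3 Aggregators

The conditional distributions $\mathrm P(B\mid A_{1..n})$, taken over all $n$, form an **aggregator**.

**Definition 1** (Buchman and Poole 2015). *An aggregator is **$S$-saturated** if, on the assignments with $n_0,n_1\ge S$, it is a function of $n$ alone. It is **saturated** if this holds for some integer $S\geq 0$.*

Thus 0-saturation means that $B$ is independent of $A_{1..n}$ at every population size. Majority, parity and average are not saturated: for each $S$, they distinguish the counts $(S,S+1)$ from $(S+1,S)$.

### 2.4 Literature on the Saturation Theorem

Natarajan et al. (2010) represented a class of aggregators in MLNs with the help of auxiliary variables. Poole et al. (2012) obtained a negative result for formulae about a single individual, and Buchman and Poole (2015) treated arbitrary formulae. We know of no other proof of their theorem. Later work on expressivity asks different questions. Kuželka (2020) studies the distributions obtainable from fixed formulae on a fixed domain, and Koponen (2025) compares quantifier-free MLNs with lifted Bayesian networks on large domains.

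Several of our ingredients are inherited. From Buchman and Poole we take the reduction to equation (2) below, and the idea of examining populations in which one count is far larger than the other. The induction in Lemma 1 is the classical quantifier elimination for monadic logic with equality (Behmann 1922), of which their Theorem 3 is also a version. Polynomials of counts appear in Kazemi et al. (2014), and in multiplicative form in Buchman and Poole's parametric representation.

The new step is to solve (2) through the factor-of-two bound (3). This needs no information about the growth of the normalizer $g(n)$, and it replaces both asymptotic lemmas. Table 1 compares the two proofs. None of the earlier results is assumed below.

**Table 1: The Two Proofs.**

| Task | Buchman and Poole (2015), their numbering | This paper |
|---|---|---|
| Equality | Distinct-individuals MLNs and a translation (Defs. 4–6, Thm. 1) | Lemma 1 |
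| Quantifiers | Elimination (Thm. 3), then transfer between two models | Lemma 1 |
| Form of the weights | Parametric representation (§4.1) | Lemma 1 |
| The normalizer | Rescaling so that $g(n)\to1$ (Lemma 2)† | Not needed |
| Solving (2) | Limits along $n_0=2^t$, $n_1=t$ (Lemma 3)†, combined in Lemma 1 | Pigeonhole and Lemma 2 |

† These proofs are deferred to a supplemental appendix, which we have not seen. The table is based on the published text.

## 3 Polynomials of Counts: A Normal Form for Weights

We first reduce the logic to counting. Define the **threshold** $S_\varphi$ to be 0 if $\varphi$ is unquantified, and otherwise the number of distinct logical variables in $\varphi$, free or bound.

**Lemma 1.** *Fix $\varphi$ and $b\in\{0,1\}$. There is a polynomial in $n_0,n_1$ that equals $N_\varphi(a,b)$ whenever $n_0,n_1\ge S_\varphi$.*

*Proof.* Consider only worlds, of any size, with $B=b$ and $n_0,n_1\ge S_\varphi$. The **type** of an assignment of individuals to logical variables records which variables are equal, and the value of $A$ at each. We claim that the truth value of every subformula of $\varphi$ is determined by the type of the assignment to its free variables, regardless of the world.

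This holds for atoms and is preserved by connectives. A subformula $\exists y\,\psi$ or $\forall y\,\psi$ has fewer than $S_\varphi$ free variables. Hence in every world we may take $y$ to be any individual already assigned, a new individual with $A(y)=0$, or a new individual with $A(y)=1$, and there are no other choices. The set of types obtained by assigning $y$ therefore depends only on the type we started with. The claim follows by induction.

A type with $r_0$ distinct individuals of value 0 and $r_1$ of value 1 is the type of exactly

$$\prod_{i=0}^{r_0-1}(n_0-i)\ \prod_{j=0}^{r_1-1}(n_1-j)$$

assignments, including when $n_0<r_0$ or $n_1<r_1$. Summing over the finitely many types that make $\varphi$ true gives the polynomial. □

Now let $S\ge S_\varphi$ for all formulae of $\mathbb F$, and use the coordinates $k=n_1$ and $n=n_0+n_1$. For each $b$, add up the polynomials of the hard constraints to obtain $H_b(k,n)$. Add up those of the other formulae, multiplied by their weights, to obtain $Q_b(k,n)$. These are real polynomials, and for $S\le k\le n-S$,

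$$W_{\mathbb F}(a,b)=U_b(k,n):=\begin{cases}e^{Q_b(k,n)}&\text{if }H_b(k,n)=0,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{1}$$

## 4 Aggregators in Quantified and Unquantified MLNs

The following statement contains Theorems 2 and 4 of Buchman and Poole (2015).

**Theorem 1.** *Let $\mathbb M$ be a positive MLN over $A(x)$, and suppose that $\mathbb F$ adds $B$ as a dependent PRV. Let $S$ be the largest threshold of a formula in $\mathbb F$ (or 0 if $\mathbb F$ is empty). Then $\mathrm P(B\mid A_{1..n})$ is $S$-saturated. In particular, if $\mathbb F$ is unquantified, then $B$ is independent of $A_{1..n}$ for every $n$.*

The value of $S$ cannot be lowered in general.

**Example 1.** *For $t\ge1$, let $\mathbb F$ consist of*

$$\Big\langle\infty,\ B\leftrightarrow\exists x_1\cdots\exists x_t\Big(\bigwedge_i A(x_i)\wedge\bigwedge_{i<j}x_i\ne x_j\Big)\Big\rangle .$$

*For each $a$, one value of $B$ has weight 1 and the other has weight 0, so $B$ is added as a dependent PRV. Here $S=t$. The aggregator is not $(t-1)$-saturated, since it distinguishes the counts $(t,t-1)$ from $(t-1,t)$.*

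### 4.1 Proofs

Below, "for all large $n$" means for all integers $n$ beyond a bound that may depend on $k$.

**Lemma 2.** *Let $D(k,n)$ be a real polynomial, $K$ an infinite set of integers, and $C$ a constant. If for each $k\in K$ we have $|D(k,n)|\le C$ for all large $n$, then $D$ is constant.*

*Proof.* A polynomial in one variable that is bounded on an infinite set of integers is constant. So $D(k,\cdot)$ is constant for each $k\in K$, and the bound $|D(k,n)|\le C$ holds for all $k\in K$ and *all* $n$. Hence $D(\cdot,n)$ is constant for every $n$. Taking any $k_0\in K$, we get $D(k,n)=D(k_0,n)=D(k_0,0)$ for all $k$ and $n$. □

*Proof of Theorem 1.* Write $\mathrm P(a,b)=\mathrm P_{\mathbb M}(a)W_{\mathbb F}(a,b)/g(n)$, where $g(n)>0$ is the normalizer. Since $B$ is dependent, the sum over $b$ is $\mathrm P_{\mathbb M}(a)$, which is positive and can be canceled. By (1), for $S\le k\le n-S$,

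$$U_0(k,n)+U_1(k,n)=g(n),\qquad \mathrm P(B=b\mid a)=\frac{U_b(k,n)}{g(n)}.\tag{2}$$

Fix $k\ge S$. As polynomials in $n$, each of $H_0$, $H_1$ and $Q_0-Q_1$ has an eventually constant sign (positive, negative or zero). By (1), these three signs determine the sign of $U_0-U_1$. So there is a value $b$ with $U_b(k,n)\ge U_{1-b}(k,n)$ for all large $n$.

By the pigeonhole principle, the same $b$ serves for all $k$ in some infinite set $K$. Then (2) gives, for each $k\in K$ and all large $n$,

$$\tfrac12\,g(n)\le U_b(k,n)\le g(n).\tag{3}$$

Fix $k_0\in K$. By (3), $U_b(k,n)$ and $U_b(k_0,n)$ are positive and within a factor of two of each other. That is, for each $k\in K$ and all large $n$,

$$H_b(k,n)=0\qquad\text{and}\qquad |Q_b(k,n)-Q_b(k_0,n)|\le\log2 .$$

By Lemma 2, the polynomials $H_b(k,n)$ and $Q_b(k,n)-Q_b(k_0,n)$ are constant. Both vanish at $k=k_0$ for large $n$, so both are identically zero.

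These polynomial identities hold for every $k$ and $n$, small ones included. Substituting them into (1) and (2), we find that whenever $n_0,n_1\ge S$,

$$\mathrm P(B=b\mid a)=\frac{e^{Q_b(k_0,n)}}{g(n)}.$$

This is a function of $n$ alone, and hence so is its complement $\mathrm P(B=1-b\mid a)$. The aggregator is therefore $S$-saturated. If $\mathbb F$ is unquantified, then $S=0$, which gives the last assertion. □

## 5 Conclusions

We have derived Buchman and Poole's limits on dependent aggregators from one counting lemma and the fact that bounded polynomials are constant. The quantified and unquantified cases differ only in the threshold at which the counting lemma starts to apply, and hard constraints are handled by the same argument as finite weights.

The proof also shows where each hypothesis enters. Only the positivity of the original model is used. The first-order syntax, together with weights that do not vary with $n$, serves only to make $H_b$ and $Q_b$ polynomials. Any other modeling language whose weights have the form (1) is therefore subject to the same limitation.

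## References

Behmann, H. 1922. Beiträge zur Algebra der Logik, insbesondere zum Entscheidungsproblem. *Mathematische Annalen* 86:163–229.

Buchman, D., and Poole, D. 2015. Representing aggregators in relational probabilistic models. In *Proceedings of the AAAI Conference on Artificial Intelligence* 29(1). doi:10.1609/aaai.v29i1.9677.

Kazemi, S. M.; Buchman, D.; Kersting, K.; Natarajan, S.; and Poole, D. 2014. Relational logistic regression. In *Proc. KR 2014*.

Koponen, V. 2025. Domain size asymptotics for Markov logic networks. arXiv:2509.04192.

Kuželka, O. 2020. Complex Markov logic networks: Expressivity and liftability. In *Proc. UAI 2020*, PMLR 124. arXiv:2002.10259.

Natarajan, S.; Khot, T.; Lowd, D.; Tadepalli, P.; and Kersting, K. 2010. Exploiting causal independence in Markov logic networks: Combining undirected and directed models. In *Proc. ECML 2010*.

Poole, D.; Buchman, D.; Natarajan, S.; and Kersting, K. 2012. Aggregation and population growth: The relational logistic regression and Markov logic cases. In *Proc. UAI-2012 Workshop on Statistical Relational AI*.

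Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62:107–136.
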